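\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[T1]{fontenc}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{A Certified Subspace Method for the $\cH_\infty$-Norm That Is Nearly Instance-Optimal under Bounded Transient Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

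\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how many products and linear solves are needed to compute the $\cH_\infty$-norm of $C(sE-A)^{-1}B$ with guaranteed error $\eps$, given a bound $\|(sE-A)^{-1}\|\le 1/\beta$ on the closed right half-plane. We give a subspace method that always attains this error globally. On every system that satisfies the bound with a factor two to spare, it needs $O\big((m+p)M^2(N_\eps+m+p)\log\kappa\big)$ such operations. Here $N_\eps$ is the least number spent \emph{on that very system} by any deterministic, always correct algorithm that has the same information and is not told the order of the system. Further, $m$ and $p$ count the inputs and outputs, $M$ is the transient growth, and $\kappa$ is a condition number that includes $1/\eps$. Two lower bounds for deterministic algorithms hold already for normal systems with $m=p=1$. A loss of order $\log\kappa/\log\log\kappa$ against $N_\eps$ is unavoidable. Methods whose shifts all lie on the imaginary axis can need a constant times $\kappa^{1/6}$ operations where the new method needs $O(\log\kappa)$. Arithmetic is exact, and small-scale work is not counted.
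\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the cost of computing
\[
 \gamma:=\|H\|_{\cH_\infty}=\sup_{\omega\in\R}\sigma(\omega),\qquad \sigma(\omega):=\|H(\ri\omega)\|,
\]
for the transfer function of a large descriptor system,
\[
 H(s):=CG(s)B,\qquad G(s):=D(s)^{-1},\qquad D(s):=sE-A.
\]
Here $E,A\in\C^{n\times n}$, the matrices $B\in\C^{n\times m}$ and $C\in\C^{p\times n}$ are nonzero, and $\|\cdot\|$ is the Euclidean or spectral norm. We scale the state equation so that $\|E\|\le1$.

Fix $\beta>0$. The system is \emph{admissible} if $D(s)$ is invertible and
\[
 \|G(s)\|\le 1/\beta\qquad\text{for }\Real s\ge0 .
\]
It has \emph{margin} if the same holds with $1/(2\beta)$ in place of $1/\beta$. For $E=I$, the system has margin whenever $2\beta$ is a lower bound on the distance of $A$ to instability. Some prior information of this kind is indispensable, see Remark~\ref{rem:prior}.

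Let $Q_1,Q_2$ be the orthogonal projectors onto $\ker E$ and $\ker E^*$. An admissible system has index at most one, that is, $E-AQ_1$ and $E^*-A^*Q_2$ are invertible. Indeed, $(E-AQ_1)x=0$ implies $Q_1x+x/s=-G(s)Ax/s$. Letting $s\to+\infty$ gives $Q_1x=0$, hence $Ex=0$ and $x=0$. The second matrix is treated alike.

An algorithm receives $E,B,C,\beta$ and a tolerance $\eps>0$. It learns about $A$ through \emph{operations}, each applied to one vector of its choice:
\begin{itemize}
\item a product with $A$ or $A^*$;
\item a solve with $D(s)$ or $D(s)^*$, for a \emph{shift} $s$ with $\Real s\ge0$;
\item a solve with $E-AQ_1$ or $E^*-A^*Q_2$, which is void if $E=I$.
\end{itemize}
All other computations are exact and free. As is usual for large-scale complexity bounds, the order $n$ is not disclosed. Formally, vectors are finitely supported sequences, and we identify a system with those obtained by appending decoupled states $x'=-2\beta x$ that are neither driven nor observed. Remark~\ref{rem:order} discusses known $n$.

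A deterministic algorithm is \emph{valid} if on every admissible system it stops and returns $\gamma$ with error at most $\eps$. For a given system, we define
\[
 N_\eps:=\text{the least number of operations that a valid algorithm spends on it.}
\]
The minimizing algorithm may be tailored to the system. For instance, it may guess the peak frequency and the relevant eigenvectors, and merely verify its guesses.

Two more quantities enter our bounds. The rational functions $EG(s)=(I+AG(s))/s$ and $G(s)E$ are stable and strictly proper, so they are the Laplace transforms of decaying matrix functions $T_1(t)$ and $T_2(t)$. We put
\[
 M:=\max\Big\{1,\ \sup_{t\ge0}\|T_1(t)\|,\ \sup_{t\ge0}\|T_2(t)\|\Big\},\qquad
 \kappa:=2+\frac{\alpha\|B\|\|C\|}{\beta^2\eps},
\]
where $\alpha:=\max\{\|A(E-AQ_1)^{-1}\|,\|A^*(E^*-A^*Q_2)^{-1}\|\}$. If $E=I$, then $\alpha=\|A\|$, and $M=\sup_{t\ge0}\|\re^{tA}\|$ is the transient growth. If moreover $A+A^*\preceq0$, as for port-Hamiltonian systems in energy coordinates, then $M=1$.

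\subsection{Motivation}
Since $1/\gamma$ is a stability radius, an algorithm that stops at a local peak of $\sigma$ errs on the unsafe side. The greedy subspace method of Aliyev, Benner, Mengi, Schwerdtner and Voigt \cite{ABMSV} interpolates $H$ at points of the imaginary axis and converges rapidly to such a peak. Its authors show that the global peak can be missed, and recommend more initial points \cite[Section~4.3]{ABMSV}.

This leaves open how many points are needed, where they belong, and when one may stop. A worst-case count would be a poor answer, because subspace methods owe their success to systems that are far easier than the worst case. We therefore ask for a single method whose cost is close to $N_\eps$ on each system. This property is called instance optimality \cite{FLN}.

\subsection{Literature}
Level-set methods \cite{BB,BS,BM} and symbolic methods \cite{QRY} find the global value, but need dense computations of order $n$. The large-scale methods in \cite{GGO,BV,FSV,ABMSV} are local. The closest work in purpose is by Schwerdtner, Mengi and Voigt \cite{SMV}, who test a computed value by searching for imaginary eigenvalues of a large structured pencil. Lower bounds for estimating $\gamma$ from noisy experiments, a different model, are in \cite{TBR}. We are not aware of an earlier comparison with $N_\eps$.

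Error bounds formed from a primal residual, a dual residual and a resolvent bound are standard, see Feng, Antoulas and Benner \cite{FAB}. Lemma~\ref{lem:env}(i) is of this type. Residuals drive the greedy methods in \cite{FAB,BCN}, and minimal residuals for shifted systems are used in \cite{AP}. The theory of greedy reduced bases \cite{BCD,DPW} compares the largest error over all parameters with Kolmogorov widths, with constants that depend on the conditioning of $D(s)$. Our problem needs a comparison at individual frequencies and without such constants, since a crude model suffices wherever $\sigma$ is far below $\gamma$.

Instance-dependent bounds for certified maximization are known for Lipschitz functions \cite{HJL,BCG}. Refining a limited number of cells per level is an idea from global optimization, see \cite{BGV}. Bounding the number of important cells by Parseval's identity is familiar from the search for large Fourier coefficients \cite{KM}.

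\subsection{Contributions and Outline}
Section~\ref{sec:approach} presents a valid algorithm. It bisects frequency intervals greedily and interpolates \emph{inside the right half-plane}, at a distance from the axis equal to the length of the interval.

Section~\ref{sec:analysis} proves the main result, Theorem~\ref{thm:main}. On every system with margin, the number of operations is
\[
 O\big((m+p)\,M^2\,(N_\eps+m+p)\log\kappa\big)
\]
with an absolute constant. Nothing is assumed about the number or the degeneracy of the peaks, or about the multiplicity of singular values. The proof has two steps. First, any valid algorithm must construct subspaces with small residuals, because otherwise a resonance could be hidden from it (Lemma~\ref{lem:hidden}). Second, our subspaces have smaller residuals than \emph{any} given subspace of dimension $N$, by any fixed factor, on all but $O(M^2(N+m))$ of the current intervals (Lemma~\ref{lem:count}).

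Section~\ref{sec:hard} contains two lower bounds for deterministic algorithms, both with $m=p=M=1$. Keeping the shifts on the imaginary axis can be exponentially more expensive (Theorem~\ref{thm:axis}). The factor $\log\kappa$ is optimal up to $\log\log\kappa$ (Theorem~\ref{thm:log}).

\section{Our Approach}\label{sec:approach}
Let the system be admissible, let $\cV,\cW$ be subspaces, and let $z=\ri\omega$. We denote by
\[
 R_\cV(z)=B-D(z)X(z),\qquad S_\cW(z)=C^*-D(z)^*Y(z)
\]
the orthogonal projections of $B$ onto $(D(z)\cV)^\perp$ and of $C^*$ onto $(D(z)^*\cW)^\perp$. The columns of $X(z)$ lie in $\cV$, and those of $Y(z)$ lie in $\cW$. The reduced function is
\[
 \widetilde H(z):=CX(z)+Y(z)^*R_\cV(z).
\]
With $\xi\in\C^m$ and $\eta\in\C^p$ ranging over unit vectors, we set
\begin{align*}
 \Delta(\omega,\xi,\eta)&:=\|R_\cV(\ri\omega)\xi\|\,\|S_\cW(\ri\omega)\eta\|/\beta,\\
 \sigma^\pm(\omega)&:=\max_{\xi,\eta}\big(|\eta^*\widetilde H(\ri\omega)\xi|\pm\Delta(\omega,\xi,\eta)\big).
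\end{align*}
For $I\subseteq\R$ we write $\sigma^\pm(I):=\sup_{\omega\in I}\sigma^\pm(\omega)$. These quantities depend on $A$ only through its action on $\cV$ and the action of $A^*$ on $\cW$. After an orthogonalization, they are given by matrices whose size is independent of $n$.

We use two kinds of subspaces. High frequencies are handled by
\[
 X_1:=(E-AQ_1)^{-1}B,\quad X_0:=Q_1X_1,\quad Y_1:=(E^*-A^*Q_2)^{-1}C^*,\quad Y_0:=Q_2Y_1 .
\]
A compact interval $I$ with length $|I|$ and midpoint $c_I$ is handled by the shift
\[
 s_I:=|I|+\ri c_I .
\]
The relevant band and the finest resolution are
\[
 \Omega:=\Big(\frac{3\|AX_1\|\|A^*Y_1\|}{\beta\eps}\Big)^{1/2},\qquad
 h_{\min}:=\Big(\frac{\beta^3\eps}{4\|B\|\|C\|}\Big)^{1/2}.
\]
Let $L\ge0$ be the least integer with $2\Omega\,2^{-L}\le h_{\min}$. Since $2\Omega/h_{\min}\le4\sqrt3\,\kappa$, we have
\begin{equation}\label{eq:L}
 L\le\log_2\kappa+4 .
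\end{equation}

\begin{lemma}\label{lem:env}
Let the system be admissible, and let $\xi,\eta$ be unit vectors.
\begin{enumerate}
\item[\bf (i)] We have $|\eta^*(H-\widetilde H)(\ri\omega)\xi|\le\Delta(\omega,\xi,\eta)$, and hence $\sigma^-\le\sigma\le\sigma^+$. If the system has margin, the first bound improves to $\Delta/2$.
\item[\bf (ii)] If $\Col[X_0,X_1]\subseteq\cV$ and $\Col[Y_0,Y_1]\subseteq\cW$, then $\Delta\le\eps/3$ for $|\omega|\ge\Omega$.
\item[\bf (iii)] If $\Col(G(s_I)B)\subseteq\cV$, $\Col(G(s_I)^*C^*)\subseteq\cW$ and $|I|\le h_{\min}$, then $\Delta\le\eps/3$ for $\omega\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the arguments and subscripts of $R$ and $S$.

\textbf{(i)} Inserting $B=DX+R$ and $C=Y^*D+S^*$ gives $H=\widetilde H+S^*GR$.

\textbf{(ii)} The identity $B-D(z)(X_0+X_1/z)=AX_1/z$ shows that $\|R\|\le\|AX_1\|/|\omega|$. Likewise $\|S\|\le\|A^*Y_1\|/|\omega|$.

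\textbf{(iii)} We have
\begin{equation}\label{eq:resolvent}
 B-D(z)G(s)B=(s-z)EG(s)B ,
\end{equation}
and $|s_I-z|^2\le\frac54|I|^2$. Together with the dual identity, this gives $\Delta\le\frac54h_{\min}^2\|B\|\|C\|/\beta^3=\frac5{16}\eps$.
\end{proof}

Algorithm~\ref{alg} performs sweeps from coarse to fine. On each level it bisects the $K$ intervals with the largest upper bounds and \emph{retires} the others. The set $\{|\omega|\ge\Omega\}$ counts as retired from the start. If the final enclosure is too wide, $K$ is doubled.

\begin{algorithm}[ht]
\caption{Certified subspace method for the $\cH_\infty$-norm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE an admissible system, the bound $\beta$, and a tolerance $\eps>0$.
\ENSURE a number within $\eps$ of $\gamma$.
\STATE Compute $X_1,Y_1,AX_1,A^*Y_1$, and then $\Omega$ and $L$.
\STATE $\gamma^\pm_\infty\gets\sigma^\pm(\{|\omega|\ge\Omega\})$, using $\cV=\Col[X_0,X_1]$ and $\cW=\Col[Y_0,Y_1]$.
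\FOR{$K=1,2,4,8,\dots$}
 \STATE $\gamma^\pm\gets\gamma^\pm_\infty$ and $\cI\gets\{[-\Omega,\Omega]\}$.
 \FOR{$\ell=0,\dots,L$}
  \STATE $\cV\gets\sum_{I\in\cI}\Col(G(s_I)B)$ and $\cW\gets\sum_{I\in\cI}\Col(G(s_I)^*C^*)$.
  \STATE If $\ell<L$, let $\cJ$ consist of the $\min\{K,\#\cI\}$ intervals in $\cI$ with the largest $\sigma^+(I)$, ties broken from the left. If $\ell=L$, let $\cJ=\emptyset$.
  \STATE $\gamma^\pm\gets\max\big(\{\gamma^\pm\}\cup\{\sigma^\pm(I): I\in\cI\setminus\cJ\}\big)$.
  \STATE $\cI\gets$ the set of both halves of all intervals in $\cJ$.
 \ENDFOR
 \STATE If $\gamma^+-\gamma^-\le2\eps$, return $(\gamma^++\gamma^-)/2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 1 takes $2(m+p)$ operations, and line 6 takes at most $2K(m+p)$. No others are needed, because $AX_0=EX_1-B$ and $AG(s)B=sEG(s)B-B$, and similarly on the dual side.

\begin{theorem}[Global correctness]\label{thm:valid}
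On every admissible system, each sweep of Algorithm~\ref{alg} ends with $\gamma^-\le\gamma\le\gamma^+$, and the algorithm terminates. In particular, it is valid.
\end{theorem}

\begin{proof}
The sets retired in a sweep cover $\R$, so the enclosure follows from Lemma~\ref{lem:env}(i). If $K\ge2^L$, no interval is retired before level $L$. Then $\Delta\le\eps/3$ on all retired sets by parts (ii) and (iii), and therefore $|\gamma^\pm-\gamma|\le2\eps/3$.
\end{proof}

\begin{remark}
Our estimates for $\sigma^\pm$ use only that $\cV$ and $\cW$ contain the vectors in line 6. One may therefore keep the vectors of earlier levels, or add the subspaces produced by the method of \cite{ABMSV}, without affecting correctness or the bound on $K$ proved below.
\end{remark}

\section{Complexity Analysis}\label{sec:analysis}
The first lemma shows that $\Delta$ is sharp up to an absolute constant, for arbitrary subspaces. Two additional states suffice to hide a resonance of that size.

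\begin{lemma}\label{lem:hidden}
Let the system have margin. Let $\cV,\cW\subseteq\C^n$ be subspaces, let $\omega\in\R$, and let $\xi,\eta$ be unit vectors. There is an admissible system of order $n+2$ with matrices $E'=\operatorname{diag}(E,I_2)$, $A'$, $B'=[B^*,0]^*$ and $C'=[C,0]$ such that $A'$ agrees with $A$ on $\cV$, $A'^*$ agrees with $A^*$ on $\cW$, and its transfer function $H'$ satisfies
\[
 \|H'(\ri\omega)\|\ge|\eta^*H(\ri\omega)\xi|+\tfrac1{256}\Delta(\omega,\xi,\eta).
\]
\end{lemma}

\begin{proof}
If $\Delta=0$, we append two decoupled states. Otherwise, with $z=\ri\omega$ and a phase $\vartheta$ to be chosen, let
\[
 u:=\frac{R_\cV(z)\xi}{\|R_\cV(z)\xi\|},\qquad w:=\re^{\ri\vartheta}\frac{S_\cW(z)\eta}{\|S_\cW(z)\eta\|}.
\]
Let $e_1,e_2$ be the standard basis of $\C^2$, let $t:=1/8$, and put
\[
 P_1:=\begin{bmatrix}I&0\\ te_1u^*&I_2\end{bmatrix},\qquad
 P_2:=\begin{bmatrix}I&twe_2^*\\0&I_2\end{bmatrix},\qquad
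 D_0:=4\beta\begin{bmatrix}1&0\\-1&1\end{bmatrix}.
\]
We define $A'$ by
\begin{equation}\label{eq:Aprime}
 zE'-A'=P_1\operatorname{diag}(D(z),D_0)\,P_2 .
\end{equation}
The leading block of this matrix is $D(z)$, and its off-diagonal blocks are $tD(z)we_2^*$ and $te_1u^*D(z)$. Since $u\perp D(z)\cV$ and $w\perp D(z)^*\cW$, the agreement on $\cV$ and $\cW$ follows. Inverting \eqref{eq:Aprime} gives
\[
 H'(z)=H(z)+t^2(e_2^*D_0^{-1}e_1)\,Cwu^*B=H(z)+\frac{Cwu^*B}{256\beta}.
\]
Here $u^*B\xi=\|R_\cV(z)\xi\|$ and $\eta^*Cw=\re^{\ri\vartheta}\|S_\cW(z)\eta\|$. A suitable $\vartheta$ thus yields the claimed inequality.

It remains to prove admissibility. Let $\Real s\ge0$, $\delta:=s-z$ and $\lambda:=\delta+4\beta$, so that $|\lambda|\ge\max\{|\delta|,4\beta\}$. Then
\[
 \widehat D:=P_1^{-1}(sE'-A')P_2^{-1}=
 \begin{bmatrix}D(s)&-t\delta Ewe_2^*\\ -t\delta e_1u^*E&D_0+\delta I_2+t^2\delta(u^*Ew)e_1e_2^*\end{bmatrix}.
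\]
The Schur complement of $D(s)$ in $\widehat D$ is
\[
 \Sigma=\begin{bmatrix}\lambda&\varphi\\-4\beta&\lambda\end{bmatrix},\qquad
 \varphi:=t^2\big(\delta\,u^*Ew-\delta^2u^*EG(s)Ew\big).
\]
From $\|G(s)\|\le1/(2\beta)$ we get $|\varphi|\le3t^2|\lambda|^2/(4\beta)$. Hence $|\det\Sigma|\ge|\lambda|^2/k$ with $k:=64/61$, and the explicit inverse of $\Sigma$ satisfies
\[
 \|\Sigma^{-1}\|\le\frac{k}{2\beta},\qquad
 \|e_2^*\Sigma^{-1}\|,\ \|\Sigma^{-1}e_1\|\le\frac{\sqrt2\,k}{|\lambda|},\qquad
 |e_2^*\Sigma^{-1}e_1|\le\frac{4\beta k}{|\lambda|^2}.
\]
With $G=G(s)$, block inversion gives
\[
 \widehat D^{-1}=\begin{bmatrix}G+t^2\delta^2(e_2^*\Sigma^{-1}e_1)\,GEwu^*EG& t\delta\,GEwe_2^*\Sigma^{-1}\\ t\delta\,\Sigma^{-1}e_1u^*EG&\Sigma^{-1}\end{bmatrix}.
\]
The diagonal blocks have norms at most $(\frac12+kt^2)/\beta$ and $k/(2\beta)$, both below $0.53/\beta$. The off-diagonal blocks have norms at most $kt/(\sqrt2\beta)<0.1/\beta$. Since $\|P_j^{-1}\|\le9/8$, we conclude that $\|(sE'-A')^{-1}\|\le(9/8)^2\cdot0.63/\beta<1/\beta$.
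\end{proof}

The next lemma is the core of the paper. Its bound depends neither on the scale $h$, nor on $\beta$, nor on how small the residuals are. We use two classical facts.
\begin{itemize}
\item \emph{The matrix Fej\'er--Riesz theorem} \cite[Chapter~6]{RR}. A matrix polynomial in $\omega$ that is Hermitian positive definite on $\R$ equals $F(\ri\omega)^*F(\ri\omega)$ for a square matrix polynomial $F$ with $\det F(s)\ne0$ for $\Real s\ge0$.
\item \emph{Hilbert's inequality} \cite{HLP}. The matrix with entries $1/(j-k)$ for $j\neq k$ and zero diagonal has norm $\pi$ on $\ell^2(\mathbb Z)$.
\end{itemize}
The low-rank term in \eqref{eq:key} below is an instance of the low rank of Loewner matrices of rational functions \cite{AA}.

\begin{lemma}\label{lem:count}
Let the system be admissible. Let $\cI$ be a finite set of intervals of length $h$ with distinct midpoints in $c+h\mathbb Z$, where $c\in\R$, and suppose that $\Col(G(s_I)B)\subseteq\cV$ for all $I\in\cI$. Let $\cZ$ be any subspace of dimension $N\ge0$, and let $0<\theta\le1$. Then all but at most $800M^2(m+2N)/\theta^2$ intervals $I\in\cI$ satisfy
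\begin{equation}\label{eq:good}
 \|R_\cV(\ri\omega)\xi\|\le\theta\,\|R_\cZ(\ri\omega)\xi\|\qquad\text{for all }\omega\in I,\ \xi\in\C^m .
\end{equation}
\end{lemma}

\begin{proof}
Put $d:=m+2N$. Let $I_1,\dots,I_q$ be intervals violating \eqref{eq:good} whose midpoints $c+n_jh$ have mutually congruent indices $n_j$ modulo $8$. It suffices to show that $q\le100M^2d/\theta^2$. We construct a well-conditioned matrix with $q$ rows that is the sum of a matrix of rank at most $d$ and a matrix of small nuclear norm.

\emph{Part 1: The decomposition.} Write $s_j:=s_{I_j}$. Choose $z_j\in\ri I_j$ and $\xi_j$ for which \eqref{eq:good} fails, and let $u_j$ be the unit vector in the direction of $R_\cV(z_j)\xi_j$. Let the columns of $Z$ be a basis of $\cZ$, and put
\[
 J_1:=[I_m,0],\qquad J_2:=[0,I_N],\qquad \Psi(s):=BJ_1-D(s)ZJ_2 ,
\]
where $I_m,I_N$ here denote identity matrices. There are $\phi_j\in\C^{m+N}$ with $J_1\phi_j=\xi_j$ and $\Psi(z_j)\phi_j=R_\cZ(z_j)\xi_j$. Since $u_j^*B\xi_j=\|R_\cV(z_j)\xi_j\|$ and the violations are strict, some $\delta>0$ satisfies
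\begin{equation}\label{eq:viol}
 u_j^*B\xi_j>\theta\big(\|\Psi(z_j)\phi_j\|^2+\delta\|\phi_j\|^2\big)^{1/2},\qquad j=1,\dots,q .
\end{equation}
Factor $\Psi(\ri\omega)^*\Psi(\ri\omega)+\delta I=F(\ri\omega)^*F(\ri\omega)$ by the Fej\'er--Riesz theorem. As $\|F(\ri\omega)\|=O(|\omega|)$ at infinity, we have $F(s)=F_0+sF_1$.

The rational function $\Theta:=\Psi F^{-1}$ has no pole with $\Real s\ge0$. It is contractive on the imaginary axis, and hence bounded at infinity. By the maximum principle, $\|\Theta(s)\|\le1$ for $\Real s\ge0$. Its columns lie in the fixed space $\mathcal X:=\Col[B,EZ,AZ]$, whose dimension is at most $d$.

Define $g_j^*:=u_j^*BJ_1F(z_j)^{-1}$. Then \eqref{eq:viol} reads $g_j^*F(z_j)\phi_j>\theta\|F(z_j)\phi_j\|$, so
\begin{equation}\label{eq:g}
 \|g_j\|>\theta .
\end{equation}
For \emph{all} $j$ and $k$, the vector $u_j$ is orthogonal to the columns of $D(z_j)G(s_k)B$. By \eqref{eq:resolvent}, this means $u_j^*EG(s_k)B=u_j^*B/(s_k-z_j)$. Using $F(z_j)=F(s_k)-(s_k-z_j)F_1$, we obtain
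\begin{align}
 u_j^*EG(s_k)\Theta(s_k)&=\frac{g_j^*F(z_j)F(s_k)^{-1}}{s_k-z_j}-u_j^*EZJ_2F(s_k)^{-1}\notag\\
 &=\frac{g_j^*}{s_k-z_j}-\big(g_j^*F_1+u_j^*EZJ_2\big)F(s_k)^{-1}.\label{eq:key}
\end{align}
The last term is a row of length $m+N$ that depends only on $j$, times a matrix that depends only on $k$. Let $U:=[u_1,\dots,u_q]$, and form the block matrices
\[
 \mathbf C:=\Big[\frac{h\,g_j^*}{s_k-z_j}\Big]_{j,k=1}^q,\qquad
 \mathbf T:=h\big[EG(s_1)\Theta(s_1),\dots,EG(s_q)\Theta(s_q)\big].
\]
Then \eqref{eq:key} shows that
\begin{equation}\label{eq:rank}
 \operatorname{rank}(\mathbf C-U^*\mathbf T)\le m+N\le d .
\end{equation}

\emph{Part 2: All $q$ singular values of $\mathbf C$ are at least $2\theta/5$.} The scalar matrix $\Gamma:=[h/(s_k-z_j)]_{j,k}$ has the entries
\[
 \Gamma_{jk}=\frac1{1+\ri(n_k-n_j)-\ri\tau_j},\qquad -\tfrac12\le\tau_j\le\tfrac12 .
\]
Its diagonal entries have modulus at least $2/\sqrt5$. For $j\ne k$ we have $|n_k-n_j|\ge8$, so $\Gamma_{jk}$ differs from $1/(\ri(n_k-n_j))$ by at most $1.2/(n_k-n_j)^2$. These differences have absolute row and column sums at most $1.2\pi^2/192<0.07$. By Hilbert's inequality,
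\[
 \sigma_{\min}(\Gamma)\ge2/\sqrt5-\pi/8-0.07>2/5 .
\]
Applying this to each of the $m+N$ coordinates and using \eqref{eq:g}, we find for every row vector $a$ that
\[
 \|a\mathbf C\|^2=\sum_k\Big\|\sum_j\Gamma_{jk}a_jg_j^*\Big\|^2\ge\frac4{25}\sum_j|a_j|^2\|g_j\|^2\ge\frac{4\theta^2}{25}\|a\|^2 .
\]

\emph{Part 3: We have $\|\mathbf T\|_F^2\le4M^2d$.} For a unit vector $x$, put $\tau:=2\pi/h$ and
\[
 f(t):=\sum_{l\ge0}\re^{-(h+\ri c)(t+l\tau)}\,T_1(t+l\tau)x,\qquad0\le t\le\tau .
\]
Then $\|f(t)\|\le M\re^{-ht}/(1-\re^{-2\pi})$, and $EG(h+\ri c+\ri kh)x=\int_0^\tau\re^{-\ri kht}f(t)\,\mathrm dt$ for $k\in\mathbb Z$. Parseval's identity gives
\[
 h^2\sum_{k\in\mathbb Z}\|EG(h+\ri c+\ri kh)x\|^2=h^2\tau\int_0^\tau\|f(t)\|^2\,\mathrm dt\le\frac{\pi M^2}{(1-\re^{-2\pi})^2}\le4M^2 .
\]
We sum this over an orthonormal basis of $\mathcal X$. The claim follows, because each $\Theta(s_k)$ is a contraction with range in $\mathcal X$.

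\emph{Part 4: Conclusion.} By \eqref{eq:rank} and Part 2, at least $q-d$ singular values of $U^*\mathbf T$ are at least $2\theta/5$. By Part 3, the sum of all its singular values is at most $\|U\|_F\|\mathbf T\|_F\le2M\sqrt{qd}$. If $q\ge2d$, it follows that $q\theta/5\le2M\sqrt{qd}$, that is, $q\le100M^2d/\theta^2$. If $q<2d$, this bound holds because $\theta\le1\le M$.
\end{proof}

Applied to the adjoint system and the intervals $-I$, Lemma~\ref{lem:count} gives the same statement for $S_\cW$, with $p$ in place of $m$. We can now prove the main result. Note that Algorithm~\ref{alg} knows neither $M$ nor $N_\eps$.

\begin{theorem}[Near instance optimality]\label{thm:main}
There is an absolute constant $c$ with the following property. Let the system have margin, let $\eps>0$, and put
\[
 \nu:=m+p+\min\Big\{N_\eps,\ (m+p)\frac{\|B\|\|C\|}{\beta\eps}\Big\}.
\]
Then Algorithm~\ref{alg} returns $\gamma$ to within $\eps$ after at most
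\[
 c\,(m+p)\,M^2\,\nu\,\log\kappa
\]
operations, and all its subspaces have dimension at most $c\,(m+p)M^2\nu$.
\end{theorem}

\begin{proof}
Call an interval $I\in\cI$ \emph{high} if $\sigma^+(I)>\gamma+\eps/2$ for the subspaces of its level. By Lemma~\ref{lem:env}(i),
\begin{equation}\label{eq:upper}
 \sigma^+(\omega)\le\max_{\xi,\eta}\big(|\eta^*H(\ri\omega)\xi|+\tfrac32\Delta(\omega,\xi,\eta)\big).
\end{equation}

\emph{Part 1: The subspaces of an optimal algorithm.} Consider a valid algorithm that spends $N_\eps$ operations on the system. Each answer is correct if and only if $A$ or $A^*$ takes a prescribed value at one particular vector. For a product, this is the submitted vector. For a solve with solution $x$, it is $x$, $Q_1x$ or $Q_2x$. Let $\cV_*$ and $\cW_*$ be the spans of these vectors for $A$ and $A^*$, respectively. Then $\dim\cV_*+\dim\cW_*\le N_\eps$.

We append decoupled states until both spaces lie in $\C^n$. This changes neither the margin, nor $M$, nor the run of Algorithm~\ref{alg}. Each system supplied by Lemma~\ref{lem:hidden} for $\cV_*,\cW_*$ produces the same answers as the given one, and hence the same output. By validity, its norm is at most $\gamma+2\eps$. Writing $\Delta_*$ for the function $\Delta$ of $\cV_*,\cW_*$, we obtain
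\begin{equation}\label{eq:cert}
 \Delta_*(\omega,\xi,\eta)\le256\big(\gamma+2\eps-|\eta^*H(\ri\omega)\xi|\big)
\end{equation}
for all $\omega$ and all unit vectors $\xi,\eta$.

\emph{Part 2: Few intervals are high.} On any level of any sweep, apply Lemma~\ref{lem:count} to $\cV_*$ and its dual version to $\cW_*$, with $\theta^2=1/1536$. Apart from at most $800\cdot1536\,M^2(m+p+2N_\eps)$ intervals, we have $\Delta\le\Delta_*/1536$. On the remaining intervals, \eqref{eq:upper} and \eqref{eq:cert} give
\[
 \sigma^+\le\max_{0\le x\le\gamma}\Big(x+\frac{\gamma+2\eps-x}4\Big)=\gamma+\frac\eps2 .
\]

Alternatively, apply the lemma and its dual with $\cZ=\{0\}$ and $\theta^2=\min\{1,\beta\eps/(3\|B\|\|C\|)\}$. Apart from at most $800M^2(m+p)/\theta^2$ intervals, we then have $\Delta\le\eps/3$, and \eqref{eq:upper} again gives $\sigma^+\le\gamma+\eps/2$. Consequently, no level has more than $K_*:=c_1M^2\nu$ high intervals, where $c_1$ is an absolute constant.

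\emph{Part 3: A sweep with $K\ge K_*$ is the last one.} In such a sweep, no high interval is retired on a level $\ell<L$. On level $L$ and for $|\omega|\ge\Omega$, we have $\sigma^+\le\gamma+\eps/2$ by \eqref{eq:upper} and Lemma~\ref{lem:env}(ii), (iii). Hence $\gamma^+\le\gamma+\eps/2$.

Now fix $\omega$, and choose unit vectors with $|\eta^*H(\ri\omega)\xi|=\sigma(\omega)$. Consider the subspaces with which a set containing $\omega$ was retired. For these, Lemma~\ref{lem:env}(i) gives
\[
 \gamma+\frac\eps2\ge\sigma^+(\omega)\ge\sigma(\omega)+\frac\Delta2,\qquad
 \gamma^-\ge\sigma^-(\omega)\ge\sigma(\omega)-\frac{3\Delta}2 .
\]
Eliminating $\Delta$ yields $\gamma^-\ge4\sigma(\omega)-3\gamma-3\eps/2$. Taking the supremum over $\omega$, we get $\gamma^-\ge\gamma-3\eps/2$. So the stopping test is passed.

All sweeps therefore have $K<2K_*$, which gives the bound on the dimensions. The total number of operations is at most $2(m+p)+8K_*(L+1)(m+p)$, and \eqref{eq:L} completes the proof.
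\end{proof}

\begin{remark}\label{rem:prior}
Stability alone does not permit a short certificate. Let $E=I$, and suppose that the norm is bounded over all stable systems, of any order, that agree with the given one on $\cV$ and $\cW$. Letting $\beta\to0$ in Lemma~\ref{lem:hidden} shows that $R_\cV(\ri\omega)=0$ or $S_\cW(\ri\omega)=0$ for every $\omega$. One alternative holds for infinitely many $\omega$. So $\cV$ contains the whole reachable subspace of $(A,B)$, or $\cW$ contains that of $(A^*,C^*)$.
\end{remark}

\begin{remark}\label{rem:order}
The order is undisclosed only to make room for two hidden states. If $E=I$ and $A+A^*\preceq-4\beta I$, then Theorem~\ref{thm:main} also holds against algorithms that know $n$. To see this, note that for $n\le2N_\eps+2m+p+1$ we may simply take $\cV_*=\C^n$. For larger $n$, fix $\omega$ and compress $A$ orthogonally to
\[
 \cV_*+A\cV_*+\cW_*+A^*\cW_*+\Col[B,\,C^*,\,G(\ri\omega)B].
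\]
This preserves the margin, the action on $\cV_*$ and $\cW_*$, the function $\Delta_*$ and the value $H(\ri\omega)$. It also frees at least two dimensions, so Lemma~\ref{lem:hidden} gives \eqref{eq:cert} as before.
\end{remark}

\section{Hard Examples}\label{sec:hard}
We now show that the shifts off the axis are necessary, and that the logarithm in Theorem~\ref{thm:main} is nearly so. Both proofs reduce to moment problems, through a resisting oracle in the manner of Nemirovsky \cite{Nem}.

\subsection{Setup}
Let $\mathbb S$ and $\lambda:\mathbb S\to\C$ be one of the following:
\begin{align}
 \mathbb S&=\{|t|=1\},&\lambda(t)&=\frac{\varrho t-1}{\varrho t+1},\quad\text{where } 0<\varrho<1,\ 2\beta=\frac{1-\varrho}{1+\varrho};\label{eq:circle}\\
 \mathbb S&=\R,&\lambda(t)&=-2\beta+\ri t.\label{eq:line}
\end{align}
In both cases $\Real\lambda\le-2\beta$. For a finitely supported probability measure $\mu$ on $\mathbb S$, let $\cN(\mu)$ be the set of systems
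\[
 E=I,\qquad B=C^*=e_1,\qquad A=\Phi\lambda\Phi^*-2\beta(I-\Phi\Phi^*).
\]
Here $\lambda$ acts on $L^2(\mu)$ by multiplication, and $\Phi$ is any isometry from $L^2(\mu)$ into the finitely supported sequences with $\Phi1=e_1$. These systems are normal and have margin. They satisfy $m=p=M=1$ and
\[
 H(s)=\int\frac{\mathrm d\mu(t)}{s-\lambda(t)} .
\]
We denote their common norm by $\gamma(\mu)$. The integrand has positive real part for $s\in\ri\R$. Evaluating at $s=\ri\Imag\lambda(t)$ therefore gives
\begin{equation}\label{eq:atom}
 \gamma(\mu)\ge\mu(\{t\})/|\Real\lambda(t)|\qquad\text{for all }t\in\mathbb S .
\end{equation}

The $k$-th operation of an algorithm acts on the range of $\Phi$ as multiplication by a function $\varphi_k$, and on its orthogonal complement as a scalar $c_k$. Both are determined by the type of the operation and its shift. On $\mathbb S$, the function $\varphi_k$ is a quotient of two polynomials in $t$ of degree at most one, and its denominator $d_k$ has no zero on $\mathbb S$. Put
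\[
 \pi_k:=d_1\cdots d_k,\qquad\cR_k:=\{P/\pi_k:\deg P\le k\},
\]
so that $\cR_{k-1}+\varphi_k\cR_{k-1}\subseteq\cR_k$. We write $\mu\sim_k\mu'$ if the two measures induce the same semi-inner product on $\cR_k$.

\begin{lemma}\label{lem:oracle}
Suppose that an adversary starts from a measure $\mu_0$ and, after seeing the $k$-th request, picks $\mu_k\sim_{k-1}\mu_{k-1}$. It can answer in such a way that, for every $\mu\sim_T\mu_T$, the first $T$ answers are those of a system in $\cN(\mu)$.
\end{lemma}

\begin{proof}
The adversary maintains a linear map $\Phi_k$ on $\cR_k$ that is isometric for $\mu_k$, and a finite-dimensional space $\mathcal Y_k$ orthogonal to its range. Initially $\Phi_01=e_1$ and $\mathcal Y_0=\{0\}$.

It writes the $k$-th submitted vector as $\Phi_{k-1}f+y$, with $y$ orthogonal to the range of $\Phi_{k-1}$, and puts $\mathcal Y_k:=\mathcal Y_{k-1}+\operatorname{span}\{y\}$. Since $\mu_k\sim_{k-1}\mu_{k-1}$, it can extend $\Phi_{k-1}$ to $\Phi_k$ by using a fresh coordinate. It answers $\Phi_k(\varphi_kf)+c_ky$.

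Finally, $\Phi_T$ extends in the same way to an isometry $\Phi$ on $L^2(\mu)$ whose range is orthogonal to $\mathcal Y_T$. The resulting system gives exactly these answers.
\end{proof}

If $\mu\sim_T\mu'\sim_T\mu_T$ and $|\gamma(\mu)-\gamma(\mu')|>2\eps$, then an algorithm with error at most $\eps$ on both resulting systems needs more than $T$ operations on each of them. For this conclusion, an algorithm that stops early is continued with dummy products.

\subsection{Results for Imaginary Shifts}
The next theorem covers all deterministic methods that use only products. It also covers the method of \cite{ABMSV}, with any deterministic rule for placing the initial points on the axis.

\begin{theorem}\label{thm:axis}
Let $r\ge3$ be an integer. Take $\varrho=1-r^{-3}$ in \eqref{eq:circle} and $\eps=10^{-3}/\beta$, and let $\cN$ be the union of all sets $\cN(\mu)$. Then $\kappa=O(r^6)$ on $\cN$, and the following hold.
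\begin{enumerate}
\item[\bf (i)] Algorithm~\ref{alg} needs $O(\log r)$ operations on every system in $\cN$.
\item[\bf (ii)] A deterministic algorithm that has error at most $\eps$ on $\cN$, and whose shifts are all imaginary, needs more than $r$ operations on some system in $\cN$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $r^{-3}/4\le\beta\le r^{-3}/3$ and $\|A\|\le1/(2\beta)$, so $\kappa=O(r^6)$. Part (i) follows from Theorem~\ref{thm:main}, because $\nu\le2002$.

For (ii), let $\mathfrak m$ be normalized arc length, and consider the functions
\begin{equation}\label{eq:family}
 f(t)=P(t)\Big/\prod_{j=1}^r(1-\varrho\bar\zeta_jt),\qquad\deg P\le r,\quad|\zeta_j|=1 .
\end{equation}
Those with $\int|f|^2\,\mathrm d\mathfrak m=1$ form a compact subset of $C(\mathbb S)$. So do the functions $1/(z-\lambda(t))$ with $z\in\ri\R\cup\{\infty\}$, whose means are $1/(z+1)$. Weak convergence of probability measures is uniform on compact sets of functions. Hence the uniform measure $\mu$ on the roots of unity of a sufficiently high order satisfies
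\[
 \gamma(\mu)\le2,\qquad\int|f|^2\,\mathrm d\mu\ge\frac12\int|f|^2\,\mathrm d\mathfrak m\quad\text{for all $f$ in \eqref{eq:family}.}
\]

The adversary takes $\mu_k=\mu$ for all $k$. Since the shifts are imaginary, each nonconstant $\varphi_k$ has its pole on $|t|=1/\varrho$ or, for an adjoint operation, on $|t|=\varrho$. Void operations may be disregarded. After scaling, we thus have $|d_k(t)|=|1-\varrho\bar\zeta_kt|$ on $\mathbb S$ for some $|\zeta_k|=1$. So each element of $\cR_r$ has the modulus of a function \eqref{eq:family} with these $\zeta_k$. An orthonormal basis of those functions in $L^2(\mathfrak m)$ is the Takenaka--Malmquist system
\[
 f_0=1,\qquad f_j(t)=\frac{\sqrt{1-\varrho^2}\;t}{1-\varrho\bar\zeta_jt}\prod_{l<j}\frac{t-\varrho\zeta_l}{1-\varrho\bar\zeta_lt},\quad j=1,\dots,r .
\]

The arcs $\{|t-\zeta_j|<1/r\}$ have total length at most $2\pi/3$. Hence some $t_0\in\mathbb S$ with $\Real t_0\ge0$ avoids all of them. From $|1-\varrho\bar\zeta_jt_0|^2\ge\varrho|t_0-\zeta_j|^2$ we get
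\[
 \sum_{j=0}^r|f_j(t_0)|^2\le1+r^3(1-\varrho^2)/\varrho\le4 .
\]
By the Cauchy--Schwarz inequality, $|f(t_0)|^2\le8\int|f|^2\,\mathrm d\mu$ for all $f\in\cR_r$.

Thus the Toeplitz form $\int|P|^2|\pi_r|^{-2}\,\mathrm d(\mu-\frac18\delta_{t_0})$ on polynomials of degree at most $r$ is positive semidefinite. By Carath\'eodory's theorem \cite[Chapter~4]{GS}, such a form equals $\int|P|^2\,\mathrm d\chi$ for a finitely supported positive measure $\chi$ on $\mathbb S$. Then $\mu':=\frac18\delta_{t_0}+|\pi_r|^2\chi$ satisfies $\mu'\sim_r\mu$. It is a probability measure, because $1\in\cR_r$.

Finally, $|\Real\lambda(t_0)|=(1-\varrho^2)/|1+\varrho t_0|^2\le4\beta$. By \eqref{eq:atom} and $\beta\le1/81$,
\[
 \gamma(\mu')\ge\frac1{32\beta}>2+2\eps\ge\gamma(\mu)+2\eps .\qedhere
\]
\end{proof}

\subsection{Results for Arbitrary Shifts}
A dominant mode can be verified with two products. The next theorem shows that finding it takes much longer.

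\begin{theorem}\label{thm:log}
For every valid algorithm and every integer $T\ge2$, there are $\beta,\eps>0$ and a normal system with margin and $m=p=M=1$ such that
\[
 N_\eps\le2,\qquad\log\kappa=O(T\log T),
\]
and the algorithm spends more than $T$ operations on it. Hence the factor $\log\kappa$ in Theorem~\ref{thm:main} cannot be replaced by $o(\log\kappa/\log\log\kappa)$ for any valid algorithm.
\end{theorem}

\begin{proof}
We use \eqref{eq:line}. Let $\Lambda:=c_0T$ with a large absolute constant $c_0$, and put
\[
 h_i:=\Lambda^{-i},\qquad2\beta:=h_{2T+3},\qquad\eps:=1/(10\beta).
\]
All constants in $O(\cdot)$ are absolute. Let $\zeta_k$ be the zero of $d_k$. If $d_k$ is constant, we omit all conditions and factors involving $\zeta_k$. The adversary keeps a heavy atom away from these zeros, and uses light atoms to preserve the moments that it has revealed.

\emph{Part 1: The measures.} We construct measures $\chi_i$ supported on points $a_1,\dots,a_i,x_i$, starting with $x_0=0$ and $\chi_0=\delta_0$. The adversary plays $\mu_k:=\chi_{2k}$. In step $i$, where $0\le i<2T$, let $k:=\lfloor i/2\rfloor$ and
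\[
 x_{i+1}:=x_i\pm h_{i+2},\qquad a_{i+1}:=x_i\mp h_{i+1}.
\]
For odd $i$ we take the upper signs. For $i=2k$ we choose the signs after seeing request $k+1$, so that $|x_{i+1}-\zeta_{k+1}|\ge h_{i+2}$.

Let $\ell_y$ be the Lagrange polynomials of the $i+2$ nodes $y\in\{a_1,\dots,a_{i+1},x_{i+1}\}$. With $m_i:=\chi_i(\{x_i\})$, set
\begin{equation}\label{eq:move}
 \chi_{i+1}:=\chi_i-m_i\delta_{x_i}+m_i\sum_yw_y\delta_y,\qquad
 w_y:=\ell_y(x_i)\frac{|\pi_k(y)|^2}{|\pi_k(x_i)|^2}.
\end{equation}
Since $2k\le i+1$, this preserves the integral of $P/|\pi_k|^2$ for every polynomial $P$ of degree at most $2k$. So the total mass is preserved, and $\chi_{i+1}\sim_k\chi_i$.

\emph{Part 2: Positivity.} By construction,
\begin{gather*}
 |a_j-x_i|=h_j\big(1+O(1/\Lambda)\big)\quad(j\le i+1),\qquad |x_i-\zeta_l|\ge h_{2l}/2\quad(l\le k),\\
 |a_j-a_l|=h_j\big(1+O(1/\Lambda)\big)\quad(j<l).
\end{gather*}
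The two new nodes lie within $h_{i+1}$ of $x_i$. In their weights, the factors belonging to $a_1,\dots,a_i$ and to $\zeta_1,\dots,\zeta_k$ therefore have product $1+O(1/\Lambda)$. The one remaining factor is a weight of linear interpolation. Hence
\[
 w_{x_{i+1}}=1+O(1/\Lambda),\qquad w_{a_{i+1}}=\big(1+O(1/\Lambda)\big)/\Lambda .
\]
For an old node $a_j$, $j\le i$, we have
\[
 |\ell_{a_j}(x_i)|\le2\prod_{l=j+1}^{i+2}\frac{2h_l}{h_j},\qquad
 \frac{|\pi_k(a_j)|^2}{|\pi_k(x_i)|^2}\le\prod_{l=1}^k\Big(1+\frac{4h_j}{h_{2l}}\Big)^2\le2\prod_{l=j}^{i+1}\frac{5h_j}{h_l}.
\]
In the last inequality, the factors with $2l<j$ contribute at most $2$, and each other factor is at most $(5h_j/h_{2l})(5h_j/h_{2l+1})$. Multiplying the two bounds gives
\begin{equation}\label{eq:old}
 |w_{a_j}|\le4(10/\Lambda)^{i+2-j}.
\end{equation}

We now argue by induction on $i$. As long as the measures are positive, we have $1\ge m_i\ge1-O(i/\Lambda)\ge0.99$. The node $a_j$ is created with mass at least $1/(2\Lambda)$. By \eqref{eq:old}, all later steps together change this mass by at most $800/\Lambda^2$. So for large $c_0$ every $\chi_i$ is a probability measure.

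\emph{Part 3: Two indistinguishable systems.} Let $\mu:=\chi_{2T}$. By \eqref{eq:atom}, $\gamma(\mu)\ge0.99/(2\beta)$.

Obtain $\mu'$ from $\mu$ by \eqref{eq:move} with $i=2T$ and $k=T$, but with the two new nodes $x_i-h_{i+2}$ and $x_i+h_{i+2}$. Their weights are $\frac12+O(1/\Lambda)$, and \eqref{eq:old} remains true. Thus $\mu'$ is a probability measure with $\mu'\sim_T\mu$. Every $\omega$ is at distance at least $h_{2T+2}=2\beta\Lambda$ from one of the new atoms, whose masses are at least $0.49$. Hence
\[
 \gamma(\mu')\le\frac{0.51+1/\Lambda}{2\beta}<\gamma(\mu)-2\eps .
\]
By Lemma~\ref{lem:oracle}, the algorithm spends more than $T$ operations on a system in $\cN(\mu)$. This system has $\|A\|\le1$, so $\kappa\le2+10/\beta$ and $\log\kappa=O(T\log T)$.

\emph{Part 4: A certificate with two products.} Let $v$ be the unit eigenvector of this system that belongs to the atom $x_{2T}$, and let $\lambda_0:=\lambda(x_{2T})$. Consider the algorithm that, on these data $E,B,C,\beta,\eps$, first tests whether $Av=\lambda_0v$ and $A^*v=\bar\lambda_0v$. If both hold, it returns $m_{2T}/(2\beta)$. In all other cases it runs Algorithm~\ref{alg}.

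For any admissible system that passes the test, $\operatorname{span}\{v\}$ reduces $A$, and $|v^*e_1|^2=m_{2T}$. Its transfer function therefore differs from $m_{2T}/(s-\lambda_0)$ by at most $(1-m_{2T})/\beta\le\eps$ on the axis. So this algorithm is valid, and $N_\eps\le2$.
\end{proof}

\subsection{Limitations of the Method}
The bound $\beta$ must be supplied. A pessimistic value enters the factor $\log\kappa$ mildly, but it may increase $N_\eps$ itself. Our competitors see $A$ only through operations, so methods that exploit its entries or further promises are not covered. They must also be deterministic. In exact arithmetic, a randomized competitor could verify a built-in guess of $A$ with one product and return a stored answer.

The analysis does not cover unstable systems, higher index, or the delay systems treated in \cite{ABMSV}. It assumes that the reduced maximization problems are solved exactly. The absolute constants in the proofs are large, although the algorithm does not use them and stops as soon as its enclosure is tight. We report no numerical experiments.

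\section{Concluding Remarks}
For admissible systems with margin, few inputs and outputs, and bounded transient growth, finding the global $\cH_\infty$-norm costs at most a logarithmic factor more operations than verifying it in the cheapest deterministic way. A greedy interpolatory subspace method achieves this. The logarithm is nearly optimal, and interpolation on the imaginary axis alone can be exponentially slower.

Three questions remain open. We do not know whether the factors $M^2$ and $m+p$ can be reduced. We also do not know whether the dependence of $\log\kappa$ on the tolerance can be lowered to $\log\log(1/\eps)$, as the local theory of \cite{ABMSV} suggests. Finally, an extension to delay systems would need a version of Lemma~\ref{lem:count} for nonlinear $D(s)$.

\end{document}
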